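\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}

\title{No uniform number of determining modes for the forced\\ three-dimensional compressible Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a viscous barotropic fluid in a three-dimensional periodic box, driven by a time-dependent body force. We ask whether its state can be recovered asymptotically from a number of Fourier modes that depends only on bounds for the force, the density and the velocity gradient. Our main result is that it cannot, whatever the viscosities. For every $K$ we construct a force and two global smooth solutions whose densities and velocities have the same modes $|k|\le K$ at all times, and which stay a positive distance apart forever. The force depends on $K$, but it remains in a fixed bounded set of trigonometric polynomials of fixed degree. The velocities are bounded in $C^{1+\alpha}$ uniformly in time and in $K$, the densities are arbitrarily close to a constant, and the initial data are arbitrarily close to rest. Hence no observer using finitely many modes or cell averages converges for all flows with these bounds.
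\end{abstract}

\noindent\textbf{Key words.} Data assimilation; Observer; Determining modes; Compressible Navier-Stokes equations; Mixing

\smallskip
\noindent\textbf{AMS subject classifications.} 93C20; 93B07; 35Q30; 35B40

\section{Introduction}\label{sec-intro}

In data assimilation, a system with infinitely many degrees of freedom has to be tracked from finitely many measured quantities. For viscous fluids, the usual justification is the existence of determining modes. Foias and Prodi \cite{FP} proved that two solutions of the planar incompressible Navier-Stokes equations approach each other if sufficiently many of their Fourier modes do. The number of modes depends only on the viscosity, the domain and the size of the force \cite{JT}. The same holds in three dimensions for solutions with a uniformly bounded velocity gradient, with a number depending on that bound \cite{CFMT,CDK}. The convergence theory of nudging observers rests on this property \cite{AOT}.

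For a compressible fluid, the density equation has no diffusion. Apte, Auroux and Ramaswamy \cite{AAR} proposed observers with convolution feedback for this case. For the system linearized at a constant state, they obtained any prescribed decay rate on finitely many modes. They also noted that, on the remaining modes, the decay rate tends at high frequency to the finite limit
\begin{equation}\label{eq-om0}
 \omega_0=\frac{p'(1)}{\lambda+2\mu},
\end{equation}
written here for unit mean density. In the linear theory this only limits the speed of convergence. Their one-dimensional computations showed convergence for the nonlinear system too, but the nonlinear theory was left open.

The aim of this work is to show that, in three dimensions, the finiteness of $\omega_0$ obstructs convergence itself. A smooth flow can stretch material lines at a rate much larger than $\omega_0$. We use this to build an amplifier, driven by large scales only, which sustains a density oscillation of arbitrarily short wavelength.

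Our main result, theorem~\ref{mainthm}, holds on the three-dimensional torus for all admissible viscosities and every smooth pressure law with $p'(1)>0$. For each large integer $M$, it provides a force and two global smooth solutions whose modes with $|k_3|<M$ agree for all time. Their densities nevertheless remain at least a fixed negative power of $M$ apart. The force is time dependent, is not small, and is chosen according to $M$. Its size and its degree as a trigonometric polynomial do not depend on $M$. Neither do the bounds on the solutions: the velocity is bounded in $C^{1+\alpha}$, and the density is as close to $1$ in $C^\alpha$ as we wish. Thus the failure has nothing to do with vacuum, singularities or non-uniqueness. It concerns every estimation method, since the two flows produce the same data (corollary~\ref{cor}).

The earlier results that we know for compressible fluids are positive. In one dimension, Hoff and Ziane \cite{HZ} proved that there are finitely many determining nodes. Giesselmann, Gugat and Kunkel \cite{GGK} obtained exponential convergence of observers for one-dimensional gas flow with distributed measurements. In three dimensions there is a theory of global attractors \cite{Fe03}. Feireisl \cite{Fe26} and Feireisl, Petcu and She \cite{FPS} recently showed that sufficiently fine observations of the density and the velocity give any prescribed accuracy on a bounded time interval. Their resolution depends on the accuracy. We show that, in the periodic setting, such results cannot be improved to asymptotically exact recovery at a resolution fixed by the bounds alone. To our knowledge, this is the first such obstruction for smooth flows away from vacuum.

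The mechanism is as follows. The hidden information is a faint horizontal layering of the density. Horizontal stirring leaves it in place, and it decays at the rate \eqref{eq-om0}. We imprint a large-scale pattern on the density and stir it into filaments of width about $1/N$. A pulse of body force then makes the heavy layers slip slightly relative to the light ones. When the stirring is reversed, the pattern returns with an amplitude that depends on the height, and the slip has been magnified by about $N$. A weak vertical shear converts this modulation into new layering. The cycle takes a time of order $\log N$, so the gain exceeds the damping if the stirring is fast enough.

Several ingredients come from elsewhere. Recovering a signal from mixed small scales is the principle of plasma echoes \cite{GOM}, which Bedrossian \cite{Be} used to limit the scope of Landau damping. Our splitting of the velocity is that of the effective viscous flux \cite{Ho,Li}, in the form used by Haspot \cite{Ha}. The stirring consists of Pierrehumbert's alternating shears \cite{Pi}, whose exponential mixing was proved in \cite{BCG}; see \cite{So,BC} for large amplitudes. We prove the particular mixing estimate that we need by the familiar device of averaging the power spectrum over the phase.

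The paper is organized as follows. Section~\ref{sec-model} introduces the model, the observers and the forces. Section~\ref{sec-step} studies the nonlinear system during a single shear. In section~\ref{sec-cycle} we assemble the cycle, prove the main result and draw its consequences. Section~\ref{sec-conclude} lists some open questions.

\section{Compressible Navier-Stokes equations and observers}\label{sec-model}

The density $\rho$ and the velocity $u$ are defined for $t\ge0$ on $[0,1]^3$, with periodic boundary conditions, and satisfy
\begin{equation}\label{eq-ns}
 \rho_t+\dv(\rho u)=0,\qquad
 \rho\,[u_t+u\cdot\nabla u]=-\nabla p(\rho)+Lu+\rho f .
\end{equation}
Here $L=\mu\Delta+(\lambda+\mu)\nabla\dv$, with $\mu>0$ and $\lambda+2\mu/3\ge0$, and we set $\nu=\lambda+2\mu$. The mean density is normalized to $1$. The pressure $p$ is smooth with $p'(1)>0$, for example $p(\rho)=\rho^\gamma$.

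\subsection{Observers}\label{subsec-obs}

An observer is a copy of the system with feedback terms:
\begin{equation}\label{eq-obs}
 \hat\rho_t+\dv(\hat\rho\hat u)=F_\rho,\qquad
 \hat\rho\,[\hat u_t+\hat u\cdot\nabla\hat u]=-\nabla p(\hat\rho)+L\hat u+\hat\rho f+F_u .
\end{equation}
We say that it has \emph{resolution $K$} if $F_\rho$ and $F_u$ vanish whenever $(\rho,u)$ and $(\hat\rho,\hat u)$ have the same Fourier modes $|k|\le K$ at all times. Examples are the feedbacks $\varphi_\rho*\dv(u-\hat u)$ and $\varphi_u*(u-\hat u)$ with the truncated kernels of \cite{AAR}, and nudging by Fourier projection \cite{AOT}. More generally, an \emph{estimator} is any rule that produces an estimate of the state from the force and the whole history of the data.

\subsection{Rescaling and forcing by shear flows}\label{subsec-force}

Given $\omega>0$ and a positive integer $m$, let $\tau=\omega_0/\omega$. We take $\tau t$ and $2\pi m x$ as new variables, and $2\pi m u/\tau$ and $f/(2\pi m\tau)$ as new velocity and force. It then suffices to construct solutions, on $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$, of
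\begin{equation}\label{eq-scaled}
 \rho_t+\dv(\rho u)=0,\qquad
 \eps\rho\,[u_t+u\cdot\nabla u]=-\nu\nabla P(\sigma)+Lu+\rho f ,
\end{equation}
where
\[
 \sigma=\rho-1,\qquad
 P(\sigma)=\omega\,\frac{p(1+\sigma)-p(1)}{p'(1)}=\omega\sigma+O(\sigma^2),\qquad
 \eps=\frac{\tau}{(2\pi m)^2}.
\]
We may therefore prescribe $\omega$, and then make $\eps$ as small as we wish by taking $m$ large.

We write $x=(y,z)$ with $y\in\mathbb T^2$. The mean over $\mathbb T^3$ is $\av F$, and $\|F\|=\av{|F|^2}^{1/2}$. The mean in $y$ is $\bar F(z)$, and $F^\perp=F-\bar F$. The function $F$ minus its mean in $z$ is $\Pi F$. The operators $\Delta^{-1}$ and $\partial_z^{-1}$ are Fourier multipliers, set to zero where their symbols are singular.

Fix $\phi_0,\phi_1,\chi\in C_c^\infty(0,1)$ such that
\begin{equation}\label{eq-moments}
 \int\phi_0=\int e^{-\omega s}\phi_1=\int e^{-\omega(1-s)}\chi=1,\qquad
 \int e^{-\omega s}\phi_0=\int\phi_1=0 .
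\end{equation}
We call the time interval $[j,j+1]$ \emph{step $j$}. On it we choose a shear flow
\[
 U=(b_0\phi_0+b_1\phi_1)(t-j)\,V(y),\qquad |b_0|\le A,\quad b_1\in\{0,1\},
\]
where $A$ is fixed below. The field $V$ is either \emph{horizontal}, equal to $\sin(y_2+\xi)e_1$ or $\sin(y_1+\xi)e_2$ for some phase $\xi$, or \emph{vertical}, equal to $\sin(y_1)e_3$. In all cases
\[
 \dv U=0,\qquad U\cdot\nabla U=0,\qquad LU=-\mu U .
\]
We also set $\psi=\delta\chi(t)\sin y_1$, with $\delta$ fixed below. This function vanishes after step $0$.

Let $Q$ be the Fourier multiplier with symbol $q(\eps|k|)$, where $q$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The force is
\begin{equation}\label{eq-force}
 f=f_0-\av{\rho f_0},\qquad f_0=\eps U_t+\mu(1-Q\sigma)U+\nu\nabla\psi .
\end{equation}
We first solve \eqref{eq-scaled}--\eqref{eq-force} as a closed system. Afterwards $f$ is regarded as a given function of $(t,x)$. The dependence of $f$ on $\rho$ is smooth and involves finitely many modes, so the classical local existence and uniqueness theory for smooth solutions applies unchanged.

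All our initial states are smooth, have period $2\pi/M$ in $z$ for an integer $M>2/\eps$, and satisfy $\av\sigma=0$ and $\av{\rho u}=0$. These properties persist, the last one because $\av{\rho f}=0$. In particular $Q\sigma$, and hence $f$, \emph{does not depend on $z$}.

On functions with this period, $\partial_z^{-1}$ is the normalized convolution in $z$ with the $2\pi/M$-periodic function
\begin{equation}\label{eq-eta}
 \eta(z)=\frac\pi M-z\quad\Bigl(0<z<\frac{2\pi}M\Bigr),\qquad
 \|\eta\|_\infty=\frac\pi M,\qquad \|\eta\|=\frac{\pi}{\sqrt3\,M}.
\end{equation}

\subsection{Choice of the parameters}\label{subsec-param}

Fix an integer $r\ge1$, which will measure the smoothness of the initial data. Let $C_*\ge2$ be the absolute constant of lemma~\ref{lem-mix}, whose proof is independent of the rest of the paper. Define $\omega$ and $A$ by
\[
 e^{\omega/2}=16C_*,\qquad A=e^{(500+14r)\omega}.
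\]
Choose $\alpha\in(0,1/4)$ so that $\alpha(1+\Lip U)\le\omega/4$ for all the shears above. Next, $\eps$ is taken small enough to satisfy finitely many conditions met below. Finally $M$ is a large integer. Let $n$ be the integer with $e^{14\omega n}\le M<e^{14\omega(n+1)}$, and set
\begin{equation}\label{eq-param}
 B=e^{\omega n},\qquad N=A^n,\qquad
 \delta=\frac{M^{5/2}}N,\qquad a=\frac{B^{1/2}}N,\qquad \beta=\frac{\delta}{M^3}.
\end{equation}
Here $\delta$ is the size of the pattern, $a$ that of the hidden signal, and $\beta$ that of the errors. Since $M$ is comparable to $B^{14}$ and $N\ge B^{500}$, we have for large $M$
\begin{equation}\label{eq-rel}
 \delta^2\le\delta^{9/8}\le\beta,\qquad \delta N^{-1/10}\le\beta,\qquad
 n2^nN\beta\le B^{-6},\qquad \beta\le aB^{-7}.
\end{equation}

Constants $C,c>0$ in the proofs depend only on $\mu,\lambda,p,r$ and the fixed cutoff functions. They do \emph{not} depend on $\eps$ or $M$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and may also depend on $\eps$. They are uniform in time, in the initial state and in the choice of the shears. They refer to the supremum norm unless another norm is named.

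\section{Theoretical study of a single step}\label{sec-step}

\subsection{Damped transport formulation}

Set
\[
 v=u-U,\qquad w=v-\av v-\nabla\Delta^{-1}(P(\sigma)-\psi).
\]
Then $\av v=-\av{\sigma u}$ and $Lv=Lw+\nu\nabla(P-\psi)$. After division of the momentum equation by $\rho$, system \eqref{eq-scaled}--\eqref{eq-force} becomes
\begin{equation}\label{eq-exact}
\begin{aligned}
 \sigma_t+u\cdot\nabla\sigma&=-\rho\,(P-\av P-\psi+\dv w),\\
 \eps v_t-Lw&=\mu\Bigl(\frac\sigma\rho-Q\sigma\Bigr)U+\frac\sigma\rho(\nu\nabla\psi-Lw)
 -\eps(u\cdot\nabla v+v\cdot\nabla U)+\mathbf c .
\end{aligned}
\end{equation}
Here and below $\mathbf c$ denotes a vector depending only on time. We also have
\[
 P_t+\dv(Pu)+(\rho P'-P)\dv v=0 .
\]
Collecting the terms that are at least quadratic in $(\sigma,v,w,\psi)$ into remainders $Z_i$, we obtain
\begin{align}
 v&=\nabla\Delta^{-1}(\omega\sigma-\psi)+w-\av{\sigma U}+Z_0,\label{eq-v}\\
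 \sigma_t+u\cdot\nabla\sigma+\omega\sigma&=\psi-\dv w+Z_1,\label{eq-sigma}\\
 \eps v_t-Lw&=\mu(\sigma-Q\sigma)U-\eps(U\cdot\nabla v+v\cdot\nabla U)+\mathbf c+Z_2,\label{eq-vt}\\
 \eps w_t-Lw&=\mu(\sigma-Q\sigma)U-\eps\mathcal R+\mathbf c+Z_3,\label{eq-wt}
\end{align}
where
\[
 \mathcal R=U\cdot\nabla v+v\cdot\nabla U-\nabla\Delta^{-1}\bigl(\omega\dv(\sigma U+v)+\psi_t\bigr).
\]
Let $d=\delta$ in step $0$ and $d=0$ in later steps, and put
\[
 W=\|w\|_{C^{1+\alpha}}+\eps\|w\|_{C^{2+\alpha}},\qquad \cN=\|\sigma\|_{C^\alpha}+W .
\]
When $\cN+d$ is small, the elliptic Schauder estimates give
\begin{equation}\label{eq-Z}
 \|v\|_{C^{1+\alpha}}+\|\mathcal R\|_{C^\alpha}\le C(\cN+d),\qquad
 \|Z_i\|_{C^\alpha}\le C\eps^{-1}(\cN+d)^2 .
\end{equation}

\begin{lemma}\label{lem-global}
If $\eps$ is small and $\cN(j)+d\le\eps^3$, the solution remains smooth throughout step $j$, and
\[
 \sup_{[j,j+1]}\cN+\frac1\eps\int_j^{j+1}W\,dt\le C(\cN(j)+d),\qquad
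 \cN(j+1)\le e^{-\omega/2}\cN(j)+Cd .
\]
\end{lemma}

\begin{proof}
Consider an initial part of the step on which $\cN^*=\sup\cN$ satisfies $\cN^*+d\le\eps^2$. On a dyadic block of frequency $2^i$, the operator $e^{tL}$ has norm at most $Ce^{-c4^it}$ in $L^\infty$ \cite[Chap.~2]{BCD}. Hence a mean-zero solution of $\eps w_t-Lw=F$ satisfies
\[
 \|w(t)\|_{C^{s+2}}\le Ce^{-c(t-j)/\eps}\|w(j)\|_{C^{s+2}}+C\sup\|F\|_{C^s},
\]
where $C^s=B^s_{\infty,\infty}$. We apply this to \eqref{eq-wt} with $s=\alpha-1$ and $s=\alpha$. Using \eqref{eq-Z} and $\|\sigma-Q\sigma\|_{C^{\alpha-1}}\le C\eps\|\sigma\|_{C^\alpha}$, we get
\[
 W(t)\le Ce^{-c(t-j)/\eps}W(j)+C\eps(\cN^*+d).
\]
Since $\alpha\Lip u\le\omega/4$, integration of \eqref{eq-sigma} along characteristics then gives
\[
 \|\sigma(t)\|_{C^\alpha}\le e^{-3\omega(t-j)/4}\|\sigma(j)\|_{C^\alpha}+C\eps\cN^*+Cd .
\]
Thus $\cN^*\le C(\cN(j)+d)$. For small $\eps$ this improves the assumed bound, and all the stated inequalities follow as long as the solution is smooth.

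Differentiating the first equation of \eqref{eq-exact}, and using the $C^2$ bound on $w$, we see that $\|\nabla\sigma\|_\infty$ grows at most exponentially. So $\rho^{\pm1}$, $\nabla\rho$, $\nabla u$ and $Lu$ are bounded during the step. By the usual commutator estimates, the $H^s$ energy inequalities are then linear in the $H^s$ energy. The solution therefore continues smoothly to $t=j+1$.
\end{proof}

From now on $\cN(0)\le\delta$ and $M$ is large. The lemma gives a constant $C_1$, independent of $\eps$ and $M$, such that for any sequence of steps
\begin{equation}\label{eq-decay}
 \cN(j)\le C_1\delta e^{-\omega(j-1)/2}\quad(j\ge1),\qquad \cN(t)\le C\delta .
\end{equation}
In particular $\|\sigma\|_\infty+\|v\|_{C^1}+\|w\|_{C^2}=O(\delta)$ and $Z_i=O(\delta^2)$.

Write $\sigma_j=\sigma(j)$. In step $j$, let $X_t$ and $X^0_t$ be the flows of $u$ and $U$ starting at time $j$. Then
\[
 X_t-X_t^0=O(\delta),\qquad \det DX_t=1+O(\delta).
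\]
Let $\Theta$ solve
\[
 \Theta_t+U\cdot\nabla\Theta+\omega\Theta=\psi-\dv w,\qquad \Theta(j)=0 .
\]
It has mean zero and period $2\pi/M$ in $z$, and
\begin{equation}\label{eq-Theta}
 \|\Theta\|_{C^1}=O(\delta),\qquad \Pi\Theta=O(\delta/M).
\end{equation}
We shall use two representations of the density:
\begin{align}
 \sigma(t)&=e^{-\omega(t-j)}\sigma_j\circ X_t^{-1}+\Theta(t)+O(\delta^2),\label{eq-lag}\\
 \sigma(t)&=e^{-\omega(t-j)}\sigma_j\circ (X^0_t)^{-1}+\Theta(t)+O(\beta)\quad\text{in }H^{-1/8}.\label{eq-weak}
\end{align}
The first holds because $(\partial_t+u\cdot\nabla+\omega)(\sigma-\Theta)=Z_1-v\cdot\nabla\Theta$. For the second, note that
\[
 (\partial_t+U\cdot\nabla+\omega)(\sigma-\Theta)=Z_1-\dv(\sigma v)+\sigma\dv v .
\]
The remainder in \eqref{eq-weak} is thus $O(\delta^2)$ in $H^{-1}$. It is also $O(\delta)$ in $L^2$, and so it is $O(\delta^{9/8})$ in $H^{-1/8}$. Neither formula uses a bound on $\nabla\sigma$.

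\subsection{Horizontal averages}

We measure the layering by the \emph{signal}
\[
 S(t,z)=\partial_z^{-2}\bar\sigma(t,z),\qquad S_0=S(0,\cdot),\qquad S^*=e^{-\omega t}S_0 .
\]

\begin{lemma}\label{lem-signal}
As long as all the shears are horizontal, $\partial_z(S-S^*)=O(\beta)$, and hence $S-S^*=O(\beta)$.
\end{lemma}

\begin{proof}
Averaging the continuity equation and \eqref{eq-v} in $y$ gives
\begin{equation}\label{eq-Sz}
 -\partial_tS_z=\Pi\bar v_3+O(\delta^2),\qquad
 \Pi\bar v_3=\omega S_z+\bar w_3+O(\delta^2).
\end{equation}
As $U_3=0$, the average of the third component of \eqref{eq-vt} is $\eps\partial_t\bar v_3-\nu\partial_z^2\bar w_3=\mathbf c_3+O(\delta^2)$. Therefore $\bar w_3=Y_t+O(\delta^2)$, where $Y=(\eps/\nu)\partial_z^{-2}\bar v_3$. Since $\partial_z\bar v_3=O(\delta)$, we have $Y=O(\beta)$ by \eqref{eq-eta}. It follows that $(\partial_t+\omega)(S_z+Y)=O(\beta)$, and we integrate in time.
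\end{proof}

\subsection{Fourier analysis of a shear}

Let $F_{k,l}$, with $k\in\mathbb Z^2$ and $l\in\mathbb Z$, be the Fourier coefficients of $F$. We measure horizontal mixing by
\[
 |F|_*^2=\sum_{k\ne0,\;l}\bigl(|k|(1+|l|)\bigr)^{-1/4}|F_{k,l}|^2 .
\]
We define $[F]_1$ and $[F]_2$ in the same way, with $|k|$ replaced by
\[
 |k|_1=\max(|k_1|,|k_2|/A),\qquad |k|_2=\max(|k_2|,|k_1|/A).
\]
Comparison of the weights gives
\[
 c\|F^\perp\|_{H^{-1/4}}\le|F|_*\le C\|F^\perp\|_{H^{-1/8}},\qquad
 |F|_*\le[F]_i\le C|F|_* .
\]
If $\Psi$ is an area-preserving diffeomorphism of $\mathbb T^2$, acting on $y$, then
\begin{equation}\label{eq-comp}
 |F\circ\Psi^{-1}|_*\le(\Lip\Psi)^{1/8}|F|_* .
\end{equation}
This follows, for each $l$, by interpolation between $L^2(\mathbb T^2)$ and $\dot H^{-1}(\mathbb T^2)$.

\begin{lemma}\label{lem-mix}
There is an absolute constant $C_*\ge2$ with the following property. For any $A\ge1$ and any two functions in $L^2(\mathbb T^3)$, there is a phase $\xi$ such that both functions satisfy
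\[
 [F\circ\Psi^{-1}]_2\le(C_*/A)^{1/8}[F]_1,\qquad \Psi(y)=y+A\sin(y_2+\xi)e_1 .
\]
The same holds with the indices $1$ and $2$ exchanged.
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to bound the mean of $[F\circ\Psi^{-1}]_2^2$ over $\xi$ by $CA^{-1/4}[F]_1^2$. In this proof all constants are absolute. In terms of Bessel functions,
\[
 (F\circ\Psi^{-1})_{k,l}=\sum_jJ_j(-Ak_1)\,e^{ij\xi}\,F_{k-je_2,l}.
\]
The cross terms in the squared modulus vanish on averaging in $\xi$. With $\kappa=A|k_1|$ and $p_j=J_j(\kappa)^2$, so that $\sum p_j=1$, we must therefore show that
\begin{equation}\label{eq-chain}
 \sum_jp_j\,|k+je_2|_2^{-1/4}\le C\max(\kappa,|k_2|)^{-1/4}\qquad(k\ne0).
\end{equation}
This is immediate if $k_1=0$. Otherwise $\kappa\ge A$, and $|k+je_2|_2\ge\max(|k_2+j|,1/A)$.

Recall that $\sum_jp_je^{ijs}=J_0(2\kappa\sin(s/2))$ and $|J_0(s)|\le|s|^{-1/2}$. Integrating against a modulated Fej\'er kernel of order $2R$, we find for integers $R\ge1$
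\[
 \sum_{|k_2+j|\le R}p_j\le C\int_{-\pi}^{\pi}\min\Bigl(R,\frac1{Rs^2}\Bigr)\frac{ds}{|\kappa s|^{1/2}}
 \le C\Bigl(\frac R\kappa\Bigr)^{1/2}.
\]
By dyadic decomposition, the sum in \eqref{eq-chain} is at most
\[
 CA^{1/4}\kappa^{-1/2}+C\sum_{R=2^i\le\kappa}R^{1/4}\kappa^{-1/2}+C\kappa^{-1/4}\le C\kappa^{-1/4}.
\]
This proves \eqref{eq-chain} when $|k_2|\le4\kappa$.

If $|k_2|>4\kappa$, the terms with $|j|\le|k_2|/2$ contribute at most $C|k_2|^{-1/4}$. For the others, $|J_j(\kappa)|\le(\kappa/2)^{|j|}/|j|!\le(e/4)^{|j|}$. They contribute at most $CA^{1/4}e^{-c|k_2|}$, which is enough because $A\le|k_2|$.
\end{proof}

The exponent matters: each shear multiplies typical frequencies by $A/C_*$, while its Lipschitz constant is at most $A+1$. These two factors differ only by an absolute constant.

\subsection{The slip of the layers}

We now show that, when the density is well mixed, the horizontal velocity is close to $(1-S^*)U$. Set
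\[
 \tilde w=w-\bar w_3e_3+S^*U,\qquad E=|\sigma|_*+\|\tilde w\|,\qquad E_j=E(j).
\]

\begin{lemma}\label{lem-slip}
Let $j\ge1$, and assume that the steps $0,\dots,j$ are horizontal. Let $\Psi_j(y)=y+b_0V(y)$ be the shear map of step $j$. For small $\eps$,
\begin{equation}\label{eq-step}
 \|\Theta^\perp(j+1)\|+\|\tilde w(j+1)\|+|\sigma_{j+1}-e^{-\omega}\sigma_j\circ\Psi_j^{-1}|_*
 \le C\sqrt\eps\,E_j+O(\beta).
\end{equation}
Moreover, the horizontal part $X^h$ of the map $X_{j+1}$ satisfies
\begin{equation}\label{eq-slip}
 \bigl\|X^h-\bigl(\Psi_j(y)-b_1e^{-\omega j}S_0(z)V(y)\bigr)\bigr\|=O(E_j+\beta).
\end{equation}
\end{lemma}

\begin{proof}
Here $\psi=0$. By \eqref{eq-v} and \eqref{eq-Sz},
\[
 \tilde v:=v-(\Pi\bar v_3)e_3+S^*U
 =\omega\nabla\Delta^{-1}\sigma^\perp+\tilde w-\av{\sigma^\perp U}+O(\delta^2),
\]
so $\|\tilde v\|\le CE+O(\beta)$.

The projection $\mathcal PF=F-\bar F_3e_3$ commutes with $L$. Also $Q\bar\sigma=0$, $\bar\sigma=S_{zz}$ and $L(S^*U)=\mu(S^*_{zz}-S^*)U$. Hence \eqref{eq-wt} gives
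\begin{align*}
 \eps\tilde w_t-L\tilde w={}&\mu(\sigma^\perp-Q\sigma^\perp)U-\eps\mathcal P\mathcal R\\
 &+\mu(S-S^*)_{zz}U+\mu S^*U+\eps(S^*U)_t+\mathbf c+O(\delta^2).
\end{align*}
We estimate the right side in $H^{-1}$, disregarding $\mathbf c$ because $\av{\tilde w}=0$. The first term is at most $C\eps^{3/4}|\sigma|_*$. The second line is $O(\beta)$, by lemma~\ref{lem-signal} and because $\partial_z^{-1}S^*=O(\delta/M^3)$.

In $\mathcal P\mathcal R$ we may replace $(\sigma,v)$ by $(\sigma^\perp,\tilde v)$. Indeed, $\bar\sigma U$ and $S^*U$ are divergence free, $U\cdot\nabla U=0$, and the contribution of $(\Pi\bar v_3)e_3$ is removed by $\mathcal P$. Thus $\|\mathcal P\mathcal R\|_{H^{-1}}\le CE+O(\beta)$.

Let $E^*$ be the supremum of $E$ over the step. The right side is at most $C\eps^{3/4}E^*+O(\beta)$ in $H^{-1}$, so the energy estimate gives
\begin{align*}
 \|\tilde w(t)\|&\le e^{-c(t-j)/\eps}\|\tilde w(j)\|+C\eps^{3/4}E^*+O(\beta),\\
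 \int_j^{j+1}\|\nabla\tilde w\|\,dt&\le C\sqrt\eps\,E^*+O(\beta).
\end{align*}
The function $\Theta^\perp$ solves the same equation as $\Theta$, with source $-(\dv w)^\perp=-\dv\tilde w$. Hence $\|\Theta^\perp\|\le C\sqrt\eps\,E^*+O(\beta)$. With \eqref{eq-weak} and \eqref{eq-comp}, this yields $E^*\le CE_j+C\sqrt\eps\,E^*+O(\beta)$. So $E^*\le CE_j+O(\beta)$, and \eqref{eq-step} follows.

The horizontal part of $u$ is that of $(1-S^*)U+\tilde v$. The height of a particle changes by $O(\delta)$ during the step, which changes $S^*$ by $O(\delta^2)$. At fixed height, the flow of $(1-S^*)U$ moves $y$ by
\[
 V(y)\int_0^1\bigl(1-e^{-\omega(j+s)}S_0(z)\bigr)(b_0\phi_0+b_1\phi_1)(s)\,ds
 =\bigl(b_0-b_1e^{-\omega j}S_0(z)\bigr)V(y),
\]
by \eqref{eq-moments}. Gronwall's lemma bounds the pointwise error by $C\int|\tilde v(t,X_t)|\,dt+O(\delta^2)$. Taking the $L^2$ norm gives \eqref{eq-slip}.
\end{proof}

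Thus the profile $\phi_0$ stirs all layers alike, while $\phi_1$ displaces them in proportion to the signal.

\section{Flows that finitely many modes do not determine}\label{sec-cycle}

\subsection{The amplification cycle}

Write $S=S^{(1)}+S^{(2)}$, where $S^{(1)}$ consists of the modes $l=\pm M$. At integer times $U$ and $\psi$ vanish, so $\cN$ depends only on the state.

\begin{definition}
A state as in section~\ref{subsec-force} is \emph{prepared} if
\[
 \cN\le C_1\delta/B,\qquad 0.9a\le\|S^{(1)}\|\le1.1a,\qquad
 \|S^{(2)}\|\le a,\qquad \|S\|_\infty\le4a .
\]
\end{definition}

\begin{proposition}\label{prop-cycle}
Let $\eps$ be small, let $M$ be large depending on $\eps$, and put $T=2n+3$. From any prepared state at time $0$, the shears of steps $0,\dots,T-1$ can be chosen so that the state at time $T$ is prepared. The Fourier coefficient of $\sigma$ at $(0,0,M)$ has modulus at least $1/N$ throughout $[0,T]$. The same is true of $u_3$ at some time in $[0,1]$.
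\end{proposition}

\begin{proof}
The bound on $\cN(T)$ is \eqref{eq-decay}. All steps except the last will be horizontal. Let $\theta_j(y)$ be the mean in $z$ of $\Theta$ at the end of step $j$.

\medskip\noindent\emph{1. Imprinting the pattern (step $0$).}
Take $U=0$. By \eqref{eq-moments}, lemma~\ref{lem-global}, \eqref{eq-Theta} and \eqref{eq-lag},
\begin{equation}\label{eq-imprint}
 \|\theta_0-\delta\sin y_1\|\le C\eps\delta,\qquad \|\sigma_1-\theta_0\|=O(\delta/B).
\end{equation}

\medskip\noindent\emph{2. Stirring (steps $1,\dots,n$).}
Take $b_0=A$ and $b_1=0$. The direction of $V$ is $e_{i_j}$, where $i_j=1,2,1,2,\dots$. Define
\[
 g_1=\sin y_1,\qquad g_{j+1}=g_j\circ\Psi_j^{-1},\qquad g=g_{n+1}.
\]
In step $j$, choose the phase by applying lemma~\ref{lem-mix} to $g_j$ and $\sigma_j$. Then
\begin{equation}\label{eq-g}
 |g|_*\le(C_*^n/N)^{1/8},\qquad \Lip g_j\le(A+1)^{j-1}.
\end{equation}
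Let $\mathcal E_j=[\sigma_j]_{i_j}+\|\tilde w(j)\|\ge E_j$. We have $(C_*/A)^{1/8}<A^{-1/10}$. For small $\eps$, \eqref{eq-step} therefore gives $\mathcal E_{j+1}\le A^{-1/10}\mathcal E_j+O(\beta)$. Since $\mathcal E_1\le C\delta$, we obtain with \eqref{eq-rel}
\begin{equation}\label{eq-E}
 E_j\le C\delta A^{-j/10}+O(\beta)\quad(1\le j\le n+1),\qquad E_{n+1}=O(\beta).
\end{equation}

We compare $\sigma_j$ with the functions of $y$ defined by
\[
 G_1=\theta_0,\qquad G_{j+1}=e^{-\omega}G_j\circ\Psi_j^{-1}+\theta_j,\qquad G=BG_{n+1}/\delta .
\]
By \eqref{eq-Theta}, $\Lip G_j=O(\delta e^{-\omega j}(A+1)^j)$. As $\av\Theta=0$, we have $\|\theta_j\|\le\|\Theta^\perp(j+1)\|$. So \eqref{eq-step}, \eqref{eq-imprint} and \eqref{eq-E} give
\[
 \|G-g\|\le C\eps+\sum_{j=1}^ne^{\omega j}\bigl(C\sqrt\eps\,A^{-j/10}+O(M^{-3})\bigr)
 \le C\sqrt\eps+o(1).
\]
We now impose the last condition on $\eps$, and obtain
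\begin{equation}\label{eq-G}
 \|G-g\|\le\tfrac1{100},\qquad \Lip G=O(2^nN).
\end{equation}
Next, \eqref{eq-Theta}, \eqref{eq-lag} and \eqref{eq-slip} show that
\[
 \|\sigma_{j+1}-G_{j+1}\|\le e^{-\omega}(1+O(\delta))\|\sigma_j-G_j\|
 +O\bigl(\delta(A+1)^j(E_j+\beta)+\delta/M\bigr).
\]
By \eqref{eq-E} and \eqref{eq-rel},
\[
 \sum_{j\le n}(A+1)^j(E_j+\beta)=O(n2^nN\beta)=O(B^{-6}).
\]
Together with \eqref{eq-imprint}, this gives
\begin{equation}\label{eq-mid}
 \|\sigma_{n+1}-\delta B^{-1}G\|=O(\delta B^{-2}).
\end{equation}

\medskip\noindent\emph{3. Reading the signal (step $n+1$).}
Put $R=N/(2C_*)^n$. The function $g$ has mean zero, $|g|\le1$ and $\|g\|^2=1/2$. By \eqref{eq-g}, its modes with $|k_1|,|k_2|<R$ carry energy at most $C2^{-n/4}$. So, for $i=1$ or $i=2$, the modes with $|k_i|\ge R$ carry energy at least $1/5$. We treat $i=1$ and take $V=\sin(y_2)e_1$; in the other case we take $V=\sin(y_1)e_2$ and argue in the same way.

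Consider the correlation
\[
 \cC(b)=\av{G(y)\,g(y+bV(y))}.
\]
An integration by parts in $y_1$ gives
\begin{equation}\label{eq-second}
 |\cC''|\le\Lip G\,\Lip g=O(4^nN^2).
\end{equation}
Let $\mathcal Tg$ be the average of $g(y+bV)$ over $|b|\le\ell=20/R$. In Fourier series with respect to $y_1$, the operator $\mathcal T$ is multiplication by $(\sin s)/s$, with $s=\ell k_1\sin y_2$. This factor is always at most $1$. It is at most $1/2$ if $|k_1|\ge R$ and $|\sin y_2|\ge1/10$. The set where $|\sin y_2|<1/10$ has normalized measure less than $1/10$, and $|g|\le1$. Hence
\[
 \av{g\,(g-\mathcal Tg)}\ge\tfrac12\bigl(\tfrac15-\tfrac1{10}\bigr)=\tfrac1{20}.
\]
By \eqref{eq-G}, $\cC(0)$ exceeds the average of $\cC$ over $[-\ell,\ell]$ by at least $1/40$. So there is $b_*\in[-\ell,\ell]$ with
\begin{equation}\label{eq-gain}
 |\cC'(b_*)|\ge R/800 .
\end{equation}
In this step we take $b_0=b_*$ and $b_1=1$. By \eqref{eq-slip}, its horizontal map is, up to $O(\beta)$ in $L^2$,
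\[
 y\mapsto y+(b_*-\zeta(z))V(y),\qquad \zeta=e^{-\omega}S_0/B .
\]

\medskip\noindent\emph{4. Reversing the stirring (steps $n+2,\dots,2n+1$).}
Take $b_0=-A$, $b_1=0$, and $V$ such that $\Psi_j=\Psi_{2n+2-j}^{-1}$. From \eqref{eq-step} and \eqref{eq-comp} we get $E_{j+1}\le AE_j+O(\beta)$. Therefore
\begin{equation}\label{eq-back}
 E_j=O(A^{j-n-1}\beta)\qquad(n+1\le j\le2n+1).
\end{equation}
We compute by duality the echo
\[
 D=\partial_z^{-1}\,\overline{\sigma_{2n+2}\sin y_1}.
\]
Fix $z_0$, and let $\eta_0(z)=\eta(z_0-z)$ and $H_j=g_{2n+3-j}$. Then $D(z_0)=\av{\sigma_{2n+2}H_{2n+2}\eta_0}$ and $H_{n+2}=g$. In the reversed steps, $H_{j+1}\circ\Psi_j=H_j$.

For $n+1\le j\le2n+1$, let $\tilde\Psi_j$ be the map with which $X^h$ is compared in \eqref{eq-slip}. We claim that
\begin{equation}\label{eq-dual}
 \av{\sigma_{j+1}H_{j+1}\eta_0}=e^{-\omega}\av{\sigma_j\,(H_{j+1}\circ\tilde\Psi_j)\,\eta_0}
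 +\frac\delta M\,O\Bigl((E_j+\beta)\Lip H_{j+1}+\frac1M\Bigr).
\end{equation}
To see this, insert \eqref{eq-lag} and change variables by $X_{j+1}$. Since $\eta_0$ has mean zero in $z$, the term $\Theta$ enters only through $\Pi\Theta$, and it contributes $O(\delta/M^2)$. The Jacobian and the remainder in \eqref{eq-lag} contribute $O(\delta^2)$. So does the vertical displacement: by \eqref{eq-eta}, the oscillation of $\eta$ on an interval of length $O(\delta)$ centred at $z$ has mean $O(\delta)$ in $z$. Finally, \eqref{eq-slip} allows us to replace $X^h$ by $\tilde\Psi_j$. This proves \eqref{eq-dual}.

Now $\Lip H_{j+1}\le(A+1)^{2n+1-j}$. By \eqref{eq-back} and \eqref{eq-rel}, the errors in \eqref{eq-dual} add up to $O(\delta B^{-6}/M)$. Using also \eqref{eq-mid}, we find
\[
 D=e^{-\omega}\delta B^{-2}\Bigl[\partial_z^{-1}\cC(b_*-\zeta)+O\Bigl(\frac1{BM}\Bigr)\Bigr].
\]
As $|\zeta|\le4B^{-1/2}/N$, estimate \eqref{eq-second} gives
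\[
 \cC(b_*-\zeta)=\cC(b_*)-\cC'(b_*)\zeta+O(4^n/B).
\]
The constant term is removed by $\partial_z^{-1}$. Our choice of $\omega$ gives $4^n/R=(8C_*)^n/N=2^{-n}a$. Thus, by \eqref{eq-gain},
\begin{equation}\label{eq-echo}
 D=-\Gamma\bigl[\partial_z^{-1}S_0+o(a/M)\bigr],\qquad
 \Gamma=e^{-2\omega}\delta B^{-3}\cC'(b_*),\qquad |\Gamma|\ge M^{5/2}B^{-7/2}.
\end{equation}

\medskip\noindent\emph{5. Writing the new signal (step $2n+2$).}
Take $V=\sin(y_1)e_3$, $b_1=0$ and
\[
 b_0=h=e^\omega\kappa M/\Gamma,\qquad \kappa=a/\|S_0^{(1)}\|\in[\tfrac{10}{11},\tfrac{10}9].
\]
Then $h=O(M^{-3/2}B^{7/2})$. In particular $|h|\le1$, and
\[
 h^2\delta=O(B^7M^{-1/2}/N)=O(1/N)=o(a).
\]
Let $t=T-1+s$ with $0\le s\le1$, and $\Phi(s)=\int_0^s\phi_0$. The vertical displacement up to time $t$ is $h\Phi(s)\sin y_1+O(\delta)$. The kernel $\eta*\eta$ of $\partial_z^{-2}$ has mean zero, size $O(M^{-2})$ and Lipschitz constant $\pi/M$. Testing \eqref{eq-lag} against it, and using \eqref{eq-Theta} and Taylor's formula, we get
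\begin{align*}
 S(t,z)&=e^{-\omega s}\;\overline{(\partial_z^{-2}\sigma_{T-1})(y,\,z-h\Phi\sin y_1)}+O(\beta)\\
 &=e^{-\omega s}\bigl[S(T-1,z)-h\Phi D(z)+O(h^2\Phi^2\delta)\bigr]+O(\beta).
\end{align*}
By lemma~\ref{lem-signal} and \eqref{eq-echo}, this is
\begin{equation}\label{eq-final}
 S(t)=e^{-\omega t}S_0+e^{\omega(1-s)}\Phi(s)\bigl[\kappa M\partial_z^{-1}S_0+o(a)\bigr]+O(\beta).
\end{equation}
For $t\le T-1$ the same formula holds without the middle term.

\medskip\noindent\emph{6. Closing the cycle.}
At the final time, $S(T)=\kappa M\partial_z^{-1}S_0+o(a)$. The operator $M\partial_z^{-1}$ divides the mode $l=jM$ by $ij$. Using \eqref{eq-eta} and $\|S_0\|\le1.5a$, we conclude that
\[
 \|S^{(1)}(T)\|=a+o(a),\qquad \|S^{(2)}(T)\|\le\tfrac59a+o(a),\qquad
 \|S(T)\|_\infty\le3.1a+o(a).
\]
So the state at time $T$ is prepared.

For the mode $l=M$, the two main terms of \eqref{eq-final} differ in phase by a right angle, so they cannot cancel. On $[0,T]$ we have $e^{-\omega t}\ge cB^{-2}$, while $\beta\le aB^{-7}$. This mode of $S$ therefore has modulus at least $caB^{-2}$. The corresponding mode of $\sigma$ has modulus at least $cM^2aB^{-2}\ge1/N$.

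Finally, \eqref{eq-Sz} and lemma~\ref{lem-signal} give
\[
 \int_0^1\Pi\bar v_3\,dt=(1-e^{-\omega})\partial_zS_0+O(\beta).
\]
The mode $l=M$ of the right side has modulus at least $cMa\ge1/N$, and $u=v$ in step $0$. This proves the last assertion.
\end{proof}

\subsection{Main result}

We return to the original variables.

\begin{theorem}\label{mainthm}
Let $\mu>0$, $\lambda+2\mu/3\ge0$, let $p$ be smooth with $p'(1)>0$, and let $r\ge1$ be an integer. There are positive integers $m,K_0,M_0$ and constants $C_0>0$, $\alpha\in(0,1)$ with the following property. For every integer $M\ge M_0$, there are a smooth force $f$ and two smooth periodic solutions $(\rho,u)$ and $(\hat\rho,\hat u)$ of \eqref{eq-ns} on $[0,\infty)\times[0,1]^3$, with this force, unit mass and zero total momentum, such that:
\begin{enumerate}
\item[(i)] At each time, $f$ is a trigonometric polynomial in $(x_1,x_2)$ of degree at most $K_0$, and $|f|+|f_t|\le C_0$.
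\item[(ii)] Both solutions satisfy
\[
 \sup_{t\ge0}\|\rho-1\|_{C^\alpha}\le\frac1M,\qquad
 \sup_{t\ge0}\|u\|_{C^{1+\alpha}}\le C_0,\qquad
 \|(\rho-1,u)(0)\|_{C^r}\le\frac1M .
\]
\item[(iii)] They have period $1/(mM)$ in $x_3$, and each is the translate of the other by half this period. In particular, all their Fourier coefficients with $|k_3|<M$ agree for all $t\ge0$.
\item[(iv)] They do not approach each other:
\[
 \inf_{t\ge0}\|\rho-\hat\rho\|_{L^2}\ge M^{-r-37},\qquad
 \limsup_{t\to\infty}\|u-\hat u\|_{L^2}\ge M^{-r-37}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $m$ so large that $\eps$ is as small as required above. In the rescaled variables, start from
\[
 \sigma(0)=-\sqrt2\,aM^2\cos Mz,\qquad u(0)=\nabla\Delta^{-1}P(\sigma(0)).
\]
Then $w(0)=0$, $S_0=\sqrt2\,a\cos Mz$, and $\av{\rho u}=0$ by parity. Moreover $\cN(0)=O(aM^{9/4})=o(\delta/B)$, so this state is prepared. The $C^r$ norm of $(\sigma,u)(0)$ is $O(aM^{r+2})=O(B^{-471})=o(1/M)$.

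Apply proposition~\ref{prop-cycle} repeatedly, resetting the clock after each cycle. The force vanishes near all integer times, so we obtain a smooth force and a global smooth solution. The uniform bounds in (ii) follow from \eqref{eq-decay} and \eqref{eq-Z}.

The force \eqref{eq-force} is independent of $z$, has degree at most $1+2/\eps$, and is bounded independently of $M$. So is its time derivative, because
\[
 \partial_tQ\sigma=-Q\dv(\rho u),\qquad
 \frac d{dt}\av{\rho f_0}=\av{\rho\,(\partial_t+u\cdot\nabla)f_0}.
\]
This gives (i).

Since $f$ does not depend on $z$, the translate of the solution by $\pi/M$ in $z$ solves \eqref{eq-scaled} with the same force. This is $(\hat\rho,\hat u)$. Both solutions contain only modes with $l\in M\mathbb Z$, and the translation fixes those with $l=0$. This gives (iii).

The translation reverses the sign of the mode $(0,0,M)$. So (iv) follows from proposition~\ref{prop-cycle} and $N\le M^{r+36}$. The fixed factors due to the rescaling are absorbed by increasing $M_0$ and $C_0$.
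\end{proof}

\subsection{Consequences for observers and comparison with nudging}

Let $\mathcal S$ be the class of all global smooth solutions of \eqref{eq-ns} with unit mass, with a force satisfying (i), and with $\|\rho-1\|_{C^\alpha}\le1/2$ and $\|u\|_{C^{1+\alpha}}\le C_0$ at all times.

\begin{corollary}\label{cor}
Let $K$ be any positive integer.
\begin{enumerate}
\item[(a)] Suppose that the data are the modes $|k|\le K$ of $(\rho,u)$, together with the averages of $(\rho,u)$ over the $K^3$ cubes of side $1/K$. No estimator has a density error tending to zero in $L^2$ for every flow in $\mathcal S$.
\item[(b)] For every observer \eqref{eq-obs} of resolution $K$, there are flows in $\mathcal S$ and smooth solutions of the observer which do not converge to them. The initial error can be arbitrarily small in $C^r$.
\item[(c)] Suppose instead that the data are $\varphi*(\rho,u)$, for an arbitrary fixed $C^\infty$ kernel $\varphi$, up to an error of size at most $\vartheta$ in the supremum norm. There are no constants $C,b>0$ and no estimator such that the asymptotic $L^2$ error of the density is at most $C\vartheta^b$ for every $\vartheta>0$, every such data and every flow in $\mathcal S$.
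\end{enumerate}
\end{corollary}

\begin{proof}
Take for $M$ a large multiple of $K$. By (iii), the two solutions have the same low modes and the same cube averages. An estimator gives the same output for both, and by (iv) it cannot converge to both. This proves (a).

The feedback vanishes on this pair, so $(\hat\rho,\hat u)$ solves \eqref{eq-obs}. This proves (b).

For (c), the difference of the two solutions is bounded and contains only modes with $|k_3|\ge M$. Its convolution with $\varphi$ is thus at most $C_sM^{-s}$, for every $s$. The exact data of one solution are then admissible for both, with $\vartheta=C_sM^{-s}$. We would get $M^{-r-37}\le2C(C_sM^{-s})^b$, which is false for large $M$ when $sb>r+37$.
\end{proof}

\begin{remark}
Part (b) holds for any choice of gains, and even if both the density and the velocity are observed. So the convergence of the finite-mode observers of \cite{AAR} does not extend to all flows in $\mathcal S$. There is no conflict with \cite{Fe26,FPS}, where the resolution is refined according to the desired accuracy. The distance in (iv) has to be small, since H\"older bounds and agreement of the low modes already make two flows close.
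\end{remark}

\begin{remark}
The density gradient is not bounded uniformly in $M$. By \eqref{eq-g}, \eqref{eq-G} and \eqref{eq-mid}, we have $\|\nabla\sigma\|\ge cR\delta/B\ge M^2$ in the middle of each cycle. The flow produces these gradients from smooth data close to rest. A time-uniform bound on $\nabla\rho$ is therefore a genuine additional hypothesis, which the bounds (i) and (ii) do not supply.
\end{remark}

\begin{remark}\label{rem-single}
The forces vanish near the ends of their cycles. We can thus concatenate longer and longer pieces of all of them into a single smooth force satisfying (i). For this force and each $M\ge M_0$, there are arbitrarily long time intervals carrying two smooth solutions with the bounds (ii), the same modes $|k_3|<M$, and densities at distance at least $M^{-r-37}$. So even for one fixed force, no finite set of modes gives synchronization at a rate depending only on these bounds and uniform in the starting time.
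\end{remark}

\section{Conclusion}\label{sec-conclude}

For the forced barotropic Navier-Stokes equations on the three-dimensional torus, we have shown that bounds on the force, the density and the velocity gradient do not bound the number of determining modes. This is in contrast with the incompressible equations. The cause is the finite high-frequency damping rate \eqref{eq-om0} of the linear theory: stirring faster than this rate lets a large-scale force sustain information at arbitrarily small scales.

Several questions remain open. Our force depends on the number of observed modes and need not be periodic in time. Beyond remark~\ref{rem-single}, we do not know whether a single force, or a steady one, can defeat every finite set of modes. The construction uses a third direction to store the signal, so it says nothing about planar flows. Finally, our stirring is very much faster than $\omega_0$. It would be of practical interest to find the critical ratio between the stretching rate and $\omega_0$ at which observers of finite resolution begin to fail.

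\end{document}
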